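# Classification Using Random Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier asks first-order questions about a function $f$ and must decide in the limit whether $f$ belongs to a given set. Gasarch, Pleszkoch, Stephan and Velauthapillai observed that a team of classifiers with a correct majority is no stronger than a single classifier, except for the number of mindchanges. We determine how far this extends to classifiers whose questions may mention a random set $R$. Such a classifier must succeed on each $f$ with probability at least a fixed $p>1/2$. Both it and its deterministic competitors may use arbitrary query languages.

We prove the following for every number $a\ge1$ of quantifier blocks. (1) If each $x$ is put into $R$ independently with probability $1/(x+2)$, then some set is classifiable with probability one and one mindchange, although no deterministic classifier with $a$ blocks classifies it. (2) For every distribution of $R$, a deterministic classifier with $a+1$ blocks suffices. (3) If $R$ is given by fair coin tosses, then $a$ blocks suffice. (4) A covering property characterizes the distributions for which the extra block can be needed. We also find the exact number of mindchanges needed to simulate a majority team, which corrects a formula of those authors.

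## 1 Introduction

Suppose that $f$ is the characteristic function of a subspace $Z$ of a countable vector space over $\mathbb Q$. You are given larger and larger finite sets of vectors $F_0,F_1,\ldots$ and would like to know whether $Z$ contains one of them. The obvious question
$$(\exists t)(\forall v)[v\in F_t\Rightarrow f(v)=1]$$
has two quantifier blocks. The second cannot be written out as a conjunction, because a formula mentions $f$ only a fixed number of times.

Now suppose that your questions may mention a random set $R$, which contains each $e$ independently with probability $1/(e+2)$. You can test $F_t=\{v_0,\ldots,v_m\}$ by asking whether
$$(\exists e\ge 2^t|F_t|)\,[e\in R\wedge f(v_0+ev_1+\cdots+e^mv_m)=1].$$
If $F_t\subseteq Z$, the test succeeds almost surely. Otherwise it succeeds with probability less than $2^{-t}$. So only finitely many tests go wrong, and we will see that existential questions can locate them. After that you no longer need the universal quantifier.

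One might expect a well-chosen fixed language to do the work of $R$. We show that no language does, however nonrecursive it is. One might also expect fair coin tosses to serve as well as the sparse set $R$. They do not: fair coins can always be removed without adding a quantifier block.

Write $\mathrm Q_a\mathrm{DE}_c[all]$ for the sets classifiable with $a\ge 1$ blocks and $c$ mindchanges in some language. Write $\mathrm Q_a\mathrm{DE}_c\langle\mu,p\rangle$ for the corresponding class when $R$ has distribution $\mu$ and success is required with probability $p>1/2$. Put
$$D(p,c)=c+2\left\lfloor \frac{c(1-p)}{2p-1}\right\rfloor .$$
We prove that every $\mu$ satisfies
$$\mathrm Q_a\mathrm{DE}_{D(p,c)}[all]\ \subseteq\ \mathrm Q_a\mathrm{DE}_c\langle\mu,p\rangle\ \subseteq\ \mathrm Q_{a+1}\mathrm{DE}_{D(p,c)}[all].$$
The first inclusion is an equality for all $a,c,p$ exactly when $\mu$ is *coarse* in the sense of Definition 2.6 (Theorem 6.3).

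For independent bits there are only two possibilities (Theorem 6.4). Let $q_x$ be the probability of the less likely value of bit $x$. If $\sum_{q_x<\varepsilon}q_x$ converges for some $\varepsilon>0$, then $\mu$ is coarse. Otherwise neither parameter of the class on the right can be lowered. In that case Theorem 5.5 lists all inclusions in the classes $\mathrm Q_b\mathrm{DE}_d[all]$ with $b\ge1$. Finally, Theorem 7.1 gives sets for which no distribution saves a block.

The query model is due to Gasarch, Pleszkoch, Stephan and Velauthapillai [5], and Kelly [8] developed the connection between classification and the Borel hierarchy. Teams are treated in Section 8 of [5]. Random languages are not considered there, but a team is the special case of a distribution on finitely many classifiers. Pitt [11] proved that teams and probabilistic machines have the same power in inference in the limit. Daley and Kalyanasundaram [2] studied probabilistic inference with bounded mindchanges.

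The closest work on random predicates concerns finite structures. Eickmeyer and Grohe [3] showed that uniformly random relations strengthen first-order logic, even with built-in order and addition. With arbitrary built-in relations the randomness can be removed, as in the theorem of Ajtai and Ben-Or [1] on constant-depth circuits. Our lower bound concerns infinite inputs and holds against arbitrary built-in relations, at each fixed number of blocks.

The test above is the usual polynomial fingerprint, in the tradition of Freivalds [4]. Our lower bounds decide existential sentences by finite extensions while keeping room to encode an input. That idea appears in Theorems 4.4 and 6.2 of [5], and in the restrictions of infinite circuits used by Sipser [12] and Leach [9]. The new ingredient is an encoding that resists every fixed language but can be read with a random one.

## 2 Definitions and Notations

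Fix an alphabet $\Sigma$ with $\{0,1\}\subseteq\Sigma\subseteq\mathbb N$. The spaces $\Sigma^\omega$ and $2^\omega=\{0,1\}^\omega$ carry the product topology. We use $f$ and $\mathcal A$ for elements and subsets of the first, and $g$ and $\mathcal B$ for those of the second. The Borel classes are $\mathbf\Sigma^0_a,\mathbf\Pi^0_a,\mathbf\Delta^0_a$, where $\mathbf\Sigma^0_0=\mathbf\Pi^0_0$ consists of the clopen sets. The symbol $\subset$ means proper inclusion.

**Definition 2.1** A *language* is a countable collection of functions and relations on $\mathbb N$. Formulas may also use equality, constants for all numbers, and the function symbol $f$. For $a\ge1$, an *$a$-formula* is a prenex formula with $a$ alternating blocks of number quantifiers, the first existential. Blocks may be empty. An *$a$-query* is an $a$-formula without free number variables.

**Definition 2.2** ([5]) A *classifier* is a machine that, in each round, makes a guess and asks a query about $f$. The guess is YES, NO or DK ("don't know"), and DK occurs only before the first other guess. A *mindchange* is a switch between YES and NO. The classifier *succeeds* on $f$ if its guesses converge to the answer to "$f\in\mathcal A$?".

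We write $\mathcal A\in\mathrm Q_a\mathrm{DE}_c[L]$ if a classifier with $a$-queries in $L$ succeeds on every $f$ with at most $c$ mindchanges. The union over all $L$ is $\mathrm Q_a\mathrm{DE}_c[all]$. The class $\mathrm{DE}_c$ is defined in the same way for machines that only read values of $f$. The subscript $*$, or no subscript, means that mindchanges are not bounded. We regard $*$ as larger than every number and put $D(p,*)=*$.

**Convention 2.3** When the language is arbitrary, we add fixed functions and relations to it as needed. In particular we can code tuples and finite sequences. The strategy of a classifier then need not be recursive, since its table can be put into the language. Each classifier has only countably many possible queries.

**Definition 2.4** A *source* is a Borel probability measure $\mu$ on the sets $R\subseteq\mathbb N$. A *probabilistic classifier* may use $R$ as a unary predicate in its queries. It may also toss a private fair coin in each round.

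For $1/2<p\le1$, we write $\mathcal A\in\mathrm Q_a\mathrm{DE}_c[L]\langle\mu,p\rangle$ if such a classifier, using $a$-queries in $L$ and $R$, succeeds on each fixed $f$ with at most $c$ mindchanges with probability at least $p$. The union over all $L$ is $\mathrm Q_a\mathrm{DE}_c\langle\mu,p\rangle$.

We assume that no run has more than $c$ mindchanges, since the guess can be frozen after the $c$-th. Having only one random predicate is no restriction, as it can code countably many random relations.

**Note 2.5** Let $[\![\phi]\!]_f$ be the set of $R$ for which $\phi$ holds of $f$ and $R$. Consider a probabilistic classifier with $a$-queries. The probability that its $n$-th guess is YES is a fixed finite linear combination of numbers $\mu[\![\phi]\!]_f$, where the $\phi$ are $a$-queries. The same holds for NO.

To see this, sum over the finitely many strings of tosses and answers. For fixed tosses, receiving given answers is an intersection of sets $[\![\phi]\!]_f$ and their complements. Apply inclusion–exclusion, and note that a conjunction of $a$-queries is equivalent to an $a$-query.

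**Definition 2.6** For $k\ge1$, a *$k$-cube* is a nonempty set of the form
$$\{R\mid R(z_1)=b_1,\ldots,R(z_k)=b_k\},$$
where the $z_i$ need not be distinct. A Borel set $W$ is *finely covered* if there is a $k$ such that, for every $\delta>0$, the $k$-cubes $E$ with $\mu(E\cap W)<\delta$ cover $W$.

A source is *fine* if some finely covered set has positive measure, and *fully fine* if one has measure 1. A source that is not fine is *coarse*.

## 3 Classification with Teams

We first count the mindchanges needed to follow a majority. A real-valued function $h$ can be *estimated* with a given kind of question if the following holds for every $\eta>0$: some deterministic strategy, on each $f$, asks finitely many such questions and then names a number within $\eta$ of $h(f)$.

**Lemma 3.1** *Let $p>1/2$. Suppose that each $f$ determines a random sequence of guesses which has at most $c$ mindchanges and converges to the answer to "$f\in\mathcal A$?" with probability at least $p$. Suppose that, for each $n$, the probabilities of YES and of NO in round $n$ can be estimated with some kind of question. Then a deterministic strategy with that kind of question classifies $\mathcal A$ with at most $D(p,c)$ mindchanges.*

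**Proof:** The function $(1-p)/(2p-1)$ is continuous and decreasing. So there is a rational $p'$ with $1/2<p'<p$ and $D(p',c)=D(p,c)$. Put $\eta=(p-p')/3$.

At stage $n$, estimate both probabilities for round $n$ within $\eta$. If one estimate is at least $p'+\eta$, adopt that guess. Otherwise keep the old one. An adopted guess has probability at least $p'>1/2$, so there is no conflict. For all large $n$ the correct guess has probability at least $p-\eta$ and is adopted.

Now let $c$ be finite, and put $j=\lfloor c(1-p')/(2p'-1)\rfloor+1$. If the strategy makes more than $D(p,c)=c+2j-2$ mindchanges, then it adopts alternating guesses at $c+2j$ stages. Deleting one term from a sequence removes at most two alternations. Hence every sequence with at most $c$ mindchanges disagrees with the adopted guess at $j$ or more of these stages. Taking expectations gives
$$j\le(1-p')(c+2j).$$
Thus $j\le c(1-p')/(2p'-1)$, a contradiction. ∎

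**Lemma 3.2** *Let $1/2<m/n\le1$ and $c\in\mathbb N$. There are $n$ recursive rules, each turning a sequence of guesses round by round into one with at most $c$ mindchanges, with the following property. If the given sequence has at most $D(m/n,c)$ mindchanges, then at least $m$ of the new sequences have the same limit as it does.*

**Proof:** Let $J=\lfloor (n-m)c/(2m-n)\rfloor$ and $d=c+2J=D(m/n,c)$. We ignore the given sequence after its $d$-th mindchange. If $J=0$, every rule copies it. Otherwise, for $0\le u<n$, put
$$S_u=\left\{\left\lfloor \frac{(u+nk)d}{nJ}\right\rfloor \;\middle|\; 0\le k<J\right\}.$$
Since $d/J\ge2$, this is a set of $J$ pairwise nonadjacent vertices of the cycle $\mathbb Z/d\mathbb Z$.

When the given sequence has made $i$ mindchanges, rule $u$ reverses the current guess if $i\bmod d\in S_u$, and copies it otherwise. DK is always copied. The $d$ possible mindchanges correspond to the edges of the cycle, and rule $u$ does not change its guess at the $2J$ edges that meet $S_u$. So it makes at most $c$ mindchanges.

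The number of sets $S_u$ containing a vertex $i$ is the number of integers $x$ with $i\le xd/(nJ)<i+1$. This is at most $\lceil nJ/d\rceil$. The definition of $J$ gives $nJ\le(n-m)d$, so at most $n-m$ rules reverse the final guess. ∎

As in [5], $[m,n]\mathrm{DE}_c$ consists of the sets that have $n$ classifiers such that, on each $f$, at least $m$ of them succeed with at most $c$ mindchanges.

**Theorem 3.3**
(a) *If $1/2<m/n\le1$ and $c\in\mathbb N$, then $[m,n]\mathrm{DE}_c=\mathrm{DE}_{D(m/n,c)}$.*
(b) *For every source $\mu$, all $a\ge1$, $p>1/2$ and $c\in\mathbb N\cup\{*\}$,*
$$\mathrm Q_a\mathrm{DE}_{D(p,c)}[all]\subseteq\mathrm Q_a\mathrm{DE}_{D(p,c)}\langle\mu,1\rangle\subseteq\mathrm Q_a\mathrm{DE}_c\langle\mu,p\rangle .$$

**Proof:** **(a)**: Freeze each member after $c$ mindchanges, and apply Lemma 3.1 to a uniformly chosen member. The probabilities can be computed exactly from finitely many values of $f$, so the resulting classifier is recursive. The converse is Lemma 3.2.

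**(b)**: The first inclusion is trivial, and so is the second if $D(p,c)=c$. Otherwise write $D(p,c)=c+2J$ with $J\ge1$, and take $m=c+J$ and $n=c+2J$. Then $m/n\ge p$ and $D(m/n,c)=c+2J$. Use the private coins to select one of the $n$ rules uniformly. This takes finitely many rounds almost surely, during which we guess DK. Then apply the rule to the given classifier. ∎

**Note 3.4** The case $m=b+1$, $n=2b+1$ of part (a) is Theorem 8.2 of [5]. Corollary 8.3 of [5] gives $\lfloor nc/(2m-n)\rfloor$ as the general value. That value is one too large whenever its parity differs from that of $c$. For example, $[3,4]\mathrm{DE}_1$ equals $\mathrm{DE}_1$ and not $\mathrm{DE}_2$.

## 4 Arbitrary Sources and the Borel Hierarchy

This section shows that no source saves more than one block. We measure both this upper bound and the later lower bounds with the following classes.

**Definition 4.1** For $a\ge0$, $\mathrm B_a\mathrm{DE}_c$ consists of the sets classifiable with $c$ mindchanges by an arbitrary deterministic strategy that asks whether the input lies in $\mathbf\Sigma^0_a$ sets of its choice. We use this notation on both $\Sigma^\omega$ and $2^\omega$.

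The next lemma collects standard facts. For (a) compare [7, Section 22] and [8]. Part (b) is the argument of the Claim in [5, Theorem 5.2].

**Lemma 4.2** *Let $a\ge0$.*
(a) $\mathrm B_a\mathrm{DE}_0\subseteq\mathrm B_a\mathrm{DE}_1\subseteq\cdots\subseteq\mathrm B_a\mathrm{DE}_*=\mathbf\Delta^0_{a+2}=\mathrm B_{a+1}\mathrm{DE}_0$. *On $2^\omega$ all these inclusions are proper.*
(b) $\mathrm B_a\mathrm{DE}_c\subseteq\mathrm Q_{a+1}\mathrm{DE}_c[all]$ *for all $c\in\mathbb N\cup\{*\}$.*

**Proof:** **(a)**: Each guess of a $\mathrm B_a\mathrm{DE}_*$ strategy is determined by finitely many $\mathbf\Sigma^0_a$ sets. So "eventually always YES" and "eventually always NO" are both $\mathbf\Sigma^0_{a+2}$.

A $\mathbf\Delta^0_{a+2}$ set and its complement are countable unions of $\mathbf\Pi^0_{a+1}$ sets. Searching for a piece that contains the input is a $\mathrm B_{a+1}\mathrm{DE}_0$ strategy.

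Given a $\mathrm B_{a+1}\mathrm{DE}_0$ strategy, write each of its questions as a countable union of $\mathbf\Pi^0_a$ sets. At stage $n$, simulate $n$ rounds using only the first $n$ pieces of each question, and adopt the first YES or NO that appears, if any. The finitely many questions preceding the true decision are eventually answered correctly. This proves the equalities.

For properness, let $\mathcal D$ be the class of symmetric differences of $c+1$ sets in $\mathbf\Sigma^0_{a+1}$. Membership in each of these sets can be verified in finite time by $\mathbf\Sigma^0_a$ questions. Guessing the parity of the number verified so far shows that $\mathcal D\subseteq\mathrm B_a\mathrm{DE}_{c+1}$.

Also $\mathrm B_a\mathrm{DE}_c\subseteq\mathcal D$. Indeed, put a NO in front of the guesses and take, for $1\le i\le c+1$, the set of inputs on which there are at least $i$ changes.

On $2^\omega$, the class $\mathbf\Sigma^0_{a+1}$ has a universal set [7, Section 22], and hence so does $\mathcal D$. By diagonalization $\mathcal D$ is not closed under complement. Since $\mathrm B_a\mathrm{DE}_c$ is closed under complement, it is a proper subclass of $\mathcal D$.

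**(b)**: A clopen question is settled by reading enough of $f$. An indexed family of open sets, generated by sets of strings $S_{\bar z}$, is defined by the 2-formula
$$(\exists\sigma)(\forall x)[\sigma\in S_{\bar z}\wedge(x<|\sigma|\Rightarrow f(x)=\sigma(x))].$$
Each further countable union of complements adds one block. So for $a\ge1$ every $\mathbf\Sigma^0_a$ set is defined by an $(a+1)$-query. ∎

**Definition 4.3** Fix a source $\mu$. Let $X$ assign a Borel set $X(y)$ of sets $R$ to each point $y$ of $\Sigma^\omega$ or $2^\omega$. We say that $X$ has *level 0* if it is continuous when the distance between two Borel sets is the measure of their symmetric difference. It has *level $j+1$* if $X(y)$ is the union of the complements of sets $X_0(y),X_1(y),\ldots$, where each $X_n$ has level $j$.

The following is a form of the classical fact that measure quantifiers preserve Borel classes [7, Section 22].

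**Lemma 4.4** *If $X$ has level $j$, then $y\mapsto\mu(X(y))$ can be estimated with $\mathbf\Sigma^0_j$ questions.*

**Proof:** For $j=0$ the function is continuous. Read $y$ until the function varies by less than $\eta$ on the extensions of the part read.

For $j\ge1$ it suffices to show that $\{y\mid\mu(X(y))>t\}$ is $\mathbf\Sigma^0_j$ for every $t$. By induction each level is closed under finite unions and intersections, so we may take the $X_n$ to be decreasing. Then $\mu(X(y))>t$ iff $\mu(X_n(y))<1-t$ for some $n$. For $j=1$ this condition is open. For $j>1$ it is the union, over $n$ and rational $t'<1-t$, of the complements of the $\mathbf\Sigma^0_{j-1}$ sets $\{y\mid\mu(X_n(y))>t'\}$. ∎

**Theorem 4.5** *For every source $\mu$, all $a\ge1$, $p>1/2$ and $c\in\mathbb N\cup\{*\}$,*
$$\mathrm Q_a\mathrm{DE}_c\langle\mu,p\rangle\subseteq\mathrm B_a\mathrm{DE}_{D(p,c)}\subseteq\mathrm Q_{a+1}\mathrm{DE}_{D(p,c)}[all].$$

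**Proof:** A quantifier-free sentence $\theta$ inspects finitely many values of $f$, so $f\mapsto[\![\theta]\!]_f$ is locally constant. Hence $f\mapsto[\![\phi]\!]_f$ has level $a$ for every $a$-query $\phi$. Now combine Lemma 4.4, Note 2.5, Lemma 3.1 and Lemma 4.2(b). ∎

## 5 Classification with Fine Sources

We now construct the sets for which the extra block is needed.

Let $V$ be a vector space over $\mathbb Q$ with a countably infinite basis. Identify $V$ with $\mathbb N$ so that the operations and the coordinates are recursive. A *site* is a pair $(n,j)$ with $0\le j\le n$, and the $n+1$ sites $(n,j)$ form *row $n$*. Partition the basis recursively into *cells* $C_{n,j,0}$ and $C_{n,j,1}$, two for each site. Each cell in row $n$ has $n+1$ elements.

**Definition 5.1** Put $Z_f=\{v\in V\mid f(v)=1\}$. Call $f$ a *code* if $Z_f$ is a subspace that contains exactly one of the two cells of each site. In that case let $C_{n,j,\beta_f(n,j)}$ be the cell it contains, and define $\Gamma(f)\in2^\omega$ by
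$$\Gamma(f)(n)=\beta_f(n,0)+\cdots+\beta_f(n,n)\bmod 2 .$$
For $\mathcal B\subseteq2^\omega$, let $\mathcal B^\sharp$ be the set of codes $f$ with $\Gamma(f)\in\mathcal B$.

A classifier for $\mathcal B^\sharp$ must succeed on all functions, including those that are not codes.

**Theorem 5.2** *Let $W$ be finely covered for $\mu$, let $a\ge1$, and let $\mathcal B\in\mathrm B_a\mathrm{DE}_c$. There is a classifier for $\mathcal B^\sharp$, with $a$-queries and at most $c$ mindchanges, which on each $f$ succeeds for almost all $R\in W$.*

**Proof:** Let $k$ witness that $W$ is finely covered, and list the $k$-cubes as $E_0,E_1,\ldots$. With symbols for the positions and values prescribed by $E_e$, the statement "$R\in E_e$" is a quantifier-free formula in $e$.

List the finite nonempty subsets of $V$ as $F_0,F_1,\ldots$. For $F_t=\{v_0,\ldots,v_m\}$ put
$$w(t,e)=v_0+ev_1+\cdots+e^mv_m,\qquad I_t=\{e\mid\mu(E_e\cap W)<2^{-t}/|F_t|\}.$$
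Let $\mathrm{Test}(t)$ be the existential formula
$$(\exists e)[e\in I_t\wedge R\in E_e\wedge f(w(t,e))=1].$$

Suppose that $Z_f$ is a subspace. If $F_t\subseteq Z_f$, then $\mathrm{Test}(t)$ holds for all $R\in W$, because the cubes indexed by $I_t$ cover $W$.

If $F_t\not\subseteq Z_f$, take a linear functional that vanishes on $Z_f$ but not on all of $F_t$. Its value at $w(t,e)$ is a nonzero polynomial in $e$ of degree at most $m$. So $w(t,e)\in Z_f$ for at most $m$ values of $e$, and the set of $R\in W$ satisfying $\mathrm{Test}(t)$ has measure at most $2^{-t}$. By the Borel–Cantelli lemma, for almost all $R\in W$ only finitely many $t$ satisfy both $\mathrm{Test}(t)$ and $F_t\not\subseteq Z_f$.

The classifier works in four steps. It guesses DK until it is told to do otherwise.

*Step 1.* Ask whether $Z_f$ omits the zero vector, or there are $u,v\in Z_f$ and $q\in\mathbb Q$ with $u+qv\notin Z_f$. This is an existential query. If the answer is yes, guess NO forever.

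*Step 2.* For $n=0,1,2,\ldots$ ask the existential query
$$(\exists t\ge n)(\exists v)[\mathrm{Test}(t)\wedge v\in F_t\wedge f(v)\ne1]$$
until the answer is no. This happens for almost all $R\in W$. Then read $f$ on $F_0,\ldots,F_{n-1}$ to find $T=\{t<n\mid F_t\subseteq Z_f\}$. The existential formula
$$\mathrm{Sub}(t):\quad t\in T\ \vee\ (t\ge n\wedge\mathrm{Test}(t))$$
is now equivalent to $F_t\subseteq Z_f$ for all $t$, provided $R\in W$.

*Step 3.* Ask whether some site has both cells inside $Z_f$. This is an existential query, using $\mathrm{Sub}$ for the union of the two cells. Then ask whether some site has a vector outside $Z_f$ in each of its two cells, which is also existential. If either answer is yes, guess NO forever. Otherwise $f$ is a code.

*Step 4.* Run the $\mathrm B_a\mathrm{DE}_c$ strategy for $\mathcal B$ on $\Gamma(f)$ and copy its guesses.

It remains to express the questions of Step 4 as $a$-queries. Let $(O_{\bar z})$ be an indexed family of open subsets of $2^\omega$. Let $G(\bar z,t)$ say that, for some $\ell\ge1$,

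- $F_t$ is the union of one cell from each site of the first $\ell$ rows, and
- every $g$ that begins with the $\ell$ row parities of this choice lies in $O_{\bar z}$.

The relation $G$ depends on neither $f$ nor $R$, and
$$\Gamma(f)\in O_{\bar z}\iff(\exists t)[G(\bar z,t)\wedge\mathrm{Sub}(t)].$$
The right side is a 1-formula. A $\mathbf\Sigma^0_a$ set arises from a family of open sets by taking countable unions of complements $a-1$ times. So membership of $\Gamma(f)$ in it is an $a$-query. ∎

For a fixed language the situation is the opposite. Codes can be chosen on which each existential question reveals only finitely many bits of $\Gamma(f)$.

**Lemma 5.3** *Let $\phi_0,\phi_1,\ldots$ be existential queries without $R$, in any language. There are codes $f_g$, for $g\in2^\omega$, such that $\Gamma(f_g)=g$ and each set $\{g\mid f_g\text{ satisfies }\phi_i\}$ is clopen.*

**Proof:** A *choice* is a map $\beta$ from the sites to $\{0,1\}$. It selects one cell at each site. For $P\subseteq V$, let $Z(P,\beta)$ be the span of $P$ and the selected cells.

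Given $g$, we build a sequence of states $(\ell,P,N,\pi)$, starting with $\ell=0$ and everything else empty. Here $P$ and $N$ are finite sets of vectors, to be kept inside and outside the subspace, and $\pi$ is a finite partial choice. All four components only grow. We maintain three conditions.

1. $|P|\le\ell$.
2. $\pi$ is defined on all sites in rows below $\ell$, and on at most $\ell$ other sites.
3. $Z(P,\beta)\cap N=\emptyset$ for every choice $\beta\supseteq\pi$.

A state is *clean* if $P\cup N$ lies in the span of the cells in rows below $\ell$, and $\pi$ is defined on those rows only. Whenever the construction has several options, it takes one that depends only on the stage, the state and the bits of $g$ read so far.

*Coding step.* Row $\ell$ has $\ell+1$ sites, so by (2) one of them is unassigned. Read $g(\ell)$ and extend $\pi$ to the whole row so that its parity is $g(\ell)$.

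Let $C$ be an unselected cell of this row. For every $\beta\supseteq\pi$, the coordinate projection of $Z(P,\beta)$ to the span of $C$ equals the projection of the span of $P$. Its dimension is at most $\ell<|C|$, so it misses some member of $C$. Add such a member to $N$, for each $C$. Then increase $\ell$ by one. The three conditions are preserved.

*Stage $i$.* Let $k$ be the number of occurrences of $f$ in $\phi_i$. Perform coding steps, at least one, until the state is clean and $|P|+k\le\ell$. This takes finitely many steps, since a coding step leaves $P$ alone and enlarges $N$ and $\pi$ only within the row it codes. Now consider the following condition.

$(*)$ There are a choice $\beta\supseteq\pi$ and a subspace $Z\supseteq Z(P,\beta)$, disjoint from $N$, whose characteristic function satisfies $\phi_i$.

If $(*)$ fails, the stage ends. If it holds, fix such $\beta$ and $Z$, and a witness for $\phi_i$. Evaluating the matrix of $\phi_i$ at this witness inspects at most $k$ vectors. Add those in $Z$ to $P$ and the others to $N$, obtaining $P'$ and $N'$. Then $Z(P',\beta)\subseteq Z$ misses $N'$. We must restore (3) while fixing only a few values of $\beta$.

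Let $X$ be the span of $P'\cup N'$. Let $K$ be the set of basis vectors in rows $\ge\ell$ whose cells are not selected by $\beta$. Since the state was clean, the coordinate functionals belonging to $K$ vanish on $P\cup N$. Their restrictions to $X$ therefore span a space of dimension at most $k$. So there is $K_0\subseteq K$ with $|K_0|\le k$ such that a vector of $X$ whose $K_0$-coordinates vanish has all its $K$-coordinates zero. Extend $\pi$ to $\pi'$ by copying $\beta$ at the sites of the members of $K_0$.

Suppose that $\beta'\supseteq\pi'$ and $v\in N'\cap Z(P',\beta')$. Then there is $u$ in the span of $P'$ such that $v-u$ lies in the span of the cells selected by $\beta'$. The vector $v-u$ belongs to $X$. Its coordinates vanish on the unselected cells in rows below $\ell$ and on $K_0$, and hence on $K$. So it lies in the span of the cells selected by $\beta$. This gives $v\in Z(P',\beta)$, a contradiction. Thus $(\ell,P',N',\pi')$ satisfies (1)–(3), and the stage ends in this state.

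*Verification.* Let $\beta_g$ be the union of the partial choices $\pi$, let $P_g$ be the union of the sets $P$, and let $f_g$ be the characteristic function of $Z(P_g,\beta_g)$. By (3), this subspace misses every set $N$ of the construction. The coding steps therefore make $f_g$ a code with $\Gamma(f_g)=g$.

If $(*)$ held at stage $i$, then $f_g$ has the values used by the chosen witness, so it satisfies $\phi_i$. If $(*)$ failed, then $f_g$ does not satisfy $\phi_i$, since otherwise $\beta_g$ and $Z(P_g,\beta_g)$ would have witnessed $(*)$. Which case occurs depends only on the finitely many bits of $g$ read by stage $i$. ∎

**Theorem 5.4** *Let $b\ge1$ and $d\in\mathbb N\cup\{*\}$. If $\mathcal B^\sharp\in\mathrm Q_b\mathrm{DE}_d[all]$, then $\mathcal B\in\mathrm B_{b-1}\mathrm{DE}_d$.*

**Proof:** Write each query of the classifier as
$$(\exists x_1)\neg(\exists x_2)\neg\cdots(\exists x_{b-1})\neg\,\alpha(x_1,\ldots,x_{b-1})$$
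with $\alpha$ existential. For $b=1$ the query is $\alpha$ itself. Apply Lemma 5.3 to all numerical instances of all these formulas $\alpha$. For each query, the set of $g$ such that $f_g$ satisfies it is then $\mathbf\Sigma^0_{b-1}$. Since $f_g\in\mathcal B^\sharp$ iff $g\in\mathcal B$, running the classifier on $f_g$ is a $\mathrm B_{b-1}\mathrm{DE}_d$ strategy for $\mathcal B$. ∎

Together these results determine the cost of removing a fully fine source.

**Theorem 5.5** *Let $\mu$ be fully fine, $a,b\ge1$, $1/2<p\le1$ and $c,d\in\mathbb N\cup\{*\}$. Then $\mathrm Q_a\mathrm{DE}_c\langle\mu,p\rangle\subseteq\mathrm Q_b\mathrm{DE}_d[all]$ iff one of the following holds:*
(a) $b\ge a+2$;
(b) $b=a+1$ *and* $d\ge D(p,c)$;
(c) $b=a$, $c=0$ *and* $d=*$.

**Proof:** Note that $D(p,c)=0$ iff $c=0$. By Lemma 4.2(a), each of the three conditions implies $\mathrm B_a\mathrm{DE}_{D(p,c)}\subseteq\mathrm B_{b-1}\mathrm{DE}_d$. Theorem 4.5 and Lemma 4.2(b) then give the inclusion.

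If none of the conditions holds, Lemma 4.2(a) gives a set $\mathcal B\subseteq2^\omega$ in $\mathrm B_a\mathrm{DE}_{D(p,c)}$ but not in $\mathrm B_{b-1}\mathrm{DE}_d$. By Theorems 5.2 and 3.3(b),
$$\mathcal B^\sharp\in\mathrm Q_a\mathrm{DE}_{D(p,c)}\langle\mu,1\rangle\subseteq\mathrm Q_a\mathrm{DE}_c\langle\mu,p\rangle .$$
By Theorem 5.4, $\mathcal B^\sharp\notin\mathrm Q_b\mathrm{DE}_d[all]$. ∎

The basic separation is already achieved by a recursive classifier in the language of arithmetic.

**Corollary 5.6** *Let $\mu$ put each $x$ into $R$ independently with probability $1/(x+2)$. For every $a\ge1$,*
$$\mathrm Q_a\mathrm{DE}_1[+,\times]\langle\mu,1\rangle\not\subseteq\mathrm Q_a\mathrm{DE}[all].$$

**Proof:** Let $\mathcal B$ be an effectively $\Sigma^0_{a+1}$ set that is not $\mathbf\Pi^0_{a+1}$, such as the diagonal of the standard universal set. Then $\mathcal B\notin\mathrm B_{a-1}\mathrm{DE}_*$, so $\mathcal B^\sharp\notin\mathrm Q_a\mathrm{DE}[all]$. On the other hand, $\mathcal B$ has a recursive $\mathrm B_a\mathrm{DE}_1$ strategy with effectively $\Sigma^0_a$ questions: guess NO until one of the $\Pi^0_a$ pieces of $\mathcal B$ is found to contain the input.

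The proof of Theorem 5.2 uses only that the cubes indexed by $I_t$ cover $W$ and satisfy the stated measure bound. So we may take $E_e=\{R\mid e\in R\}$ and $I_t=\{e\mid e\ge2^t|F_t|\}$, with $W$ the collection of infinite sets. This $W$ has measure 1.

All auxiliary functions and relations in that proof are now recursive, except for $G$, which is recursively enumerable and occurs positively in its existential formula. By the Davis–Putnam–Robinson–Matiyasevich theorem [10], every recursively enumerable relation has an existential definition in $[+,\times]$, which can be found effectively. Substituting these definitions into the existential formulas adds no block. ∎

## 6 Classification with Coarse Sources

We now show that fine sources are the only ones that can save a block. The measure of a union of cubes can always be approximated from below by finite subunions. For a coarse source it can also be approximated from above, using one countable list of sets. For fair coins this is akin to the approximation of bounded-width DNF formulas from both sides by small ones [6].

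**Lemma 6.1** *Let $\mu$ be coarse and $k\ge1$. There are open sets $H_0,H_1,\ldots$ such that every union $U$ of $k$-cubes satisfies*
$$\mu(U)=\inf\{\mu(H_h)\mid U\subseteq H_h\}.$$

**Proof:** For a Borel set $X$, let $H(X,\delta)$ be the union of the $k$-cubes $E$ with $\mu(E\setminus X)<\delta$. Our list consists of the sets $H(C,\delta)$ with $C$ clopen and $\delta>0$ rational.

Let $U$ be a union of $k$-cubes. The sets $H(U,\delta)$ contain $U$ and shrink as $\delta$ decreases. Put
$$W=\Big(\bigcap_{\delta>0}H(U,\delta)\Big)\setminus U .$$
For every $\delta$, this set is covered by $k$-cubes $E$ with $\mu(E\cap W)\le\mu(E\setminus U)<\delta$. Since $\mu$ is coarse, $\mu(W)=0$. Hence $\mu(H(U,\delta))$ tends to $\mu(U)$ as $\delta\to0$.

Given $\delta$, choose a clopen $C\subseteq U$ with $\mu(U\setminus C)<\delta$. Then $U\subseteq H(C,\delta)\subseteq H(U,\delta)$, which proves the lemma. ∎

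**Lemma 6.2** *Let $\mu$ be coarse, $a\ge1$, and let $\phi$ be an $a$-query that may mention $R$. Then $f\mapsto\mu[\![\phi]\!]_f$ can be estimated with $a$-queries that do not mention $R$.*

**Proof:** First consider an existential formula $\alpha(\bar z)=(\exists\bar y)\theta$, in which $R$ is applied to the terms $s_1,\ldots,s_k$. We may assume $k\ge1$. List the $k$-cubes as $E_0,E_1,\ldots$ and take the sets $H_h$ of Lemma 6.1.

For $\bar b\in\{0,1\}^k$, let $\theta_{\bar b}$ result from $\theta$ by replacing each $R(s_i)$ with the truth value $b_i$. Let $A_{\bar b}(e,x_1,\ldots,x_k)$ be the relation saying that $E_e$ is the cube given by $R(x_i)=b_i$ for all $i$. Put
$$\psi(\bar z,e):\quad(\exists\bar y)\bigvee_{\bar b}\,[\theta_{\bar b}\wedge A_{\bar b}(e,s_1,\ldots,s_k)].$$
This formula does not mention $R$, and $[\![\alpha(\bar z)]\!]_f$ is the union of the $E_e$ for which $f$ satisfies $\psi(\bar z,e)$. Consequently
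$$[\![\alpha(\bar z)]\!]_f\subseteq H_h\iff(\forall e)[\psi(\bar z,e)\Rightarrow E_e\subseteq H_h].\tag{1}$$
The right side is a universal formula in $\bar z$ and $h$, without $R$.

If $a=1$, take $\alpha=\phi$. Ask $\psi(e)$ and the negation of (1) for all $e$ and $h$ in turn. The answers give lower and upper bounds for $\mu[\![\phi]\!]_f$, and by Lemma 6.1 both converge to it. Stop when they are close enough.

For $a\ge2$ we prove a stronger statement. Asking it for finitely many thresholds gives the estimate.

*Claim:* For each $a$-formula $\phi(\bar z)$ with $a\ge2$, the relation $\mu[\![\phi(\bar z)]\!]_f>t$, in the variables $\bar z$ and $t\in\mathbb Q$, is defined by an $a$-formula without $R$.

Let $a=2$ and write $\phi(\bar z)=(\exists x)\neg\alpha(\bar z,x)$ with $\alpha$ existential. The measure exceeds $t$ iff $\bigcap_{x\le n}[\![\alpha(\bar z,x)]\!]_f$ has measure less than $1-t$ for some $n$. By Lemma 6.1, this holds iff there is a finite sequence $h_0,\ldots,h_n$ with
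$$\mu(H_{h_0}\cap\cdots\cap H_{h_n})<1-t\quad\text{and}\quad(\forall x\le n)\ [\![\alpha(\bar z,x)]\!]_f\subseteq H_{h_x}.$$
The first condition is a fixed relation between $t$ and the code of the sequence. The second is universal by (1). So we obtain a 2-formula.

Let $a\ge3$ and write $\phi(\bar z)=(\exists x)\neg\chi(\bar z,x)$, where $\chi=(\exists y)(\forall u)\gamma(\bar z,x,y,u)$ is an $(a-1)$-formula. Collecting the witnesses $y$ into a finite sequence $s$, we see that $(\forall x\le n)\chi(\bar z,x)$ is equivalent to
$$\chi'(\bar z,n):\quad(\exists s)(\forall x,u)[x\le n\Rightarrow\gamma(\bar z,x,s(x),u)].$$
In prenex form this is again an $(a-1)$-formula. Now
$$\mu[\![\phi(\bar z)]\!]_f>t\iff(\exists n)(\exists t'\in\mathbb Q)\big[t'<1-t\ \wedge\ \neg\big(\mu[\![\chi'(\bar z,n)]\!]_f>t'\big)\big].$$
By the induction hypothesis, the right side is an $a$-formula without $R$. ∎

**Theorem 6.3** *For a source $\mu$ the following are equivalent.*
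(a) *$\mu$ is coarse.*
(b) *$\mathrm Q_a\mathrm{DE}_c\langle\mu,p\rangle=\mathrm Q_a\mathrm{DE}_{D(p,c)}[all]$ for all $a\ge1$, $p>1/2$ and $c\in\mathbb N\cup\{*\}$.*
(c) *There is an $a\ge1$ such that $\mathrm Q_a\mathrm{DE}_1\langle\mu,p\rangle\subseteq\mathrm Q_a\mathrm{DE}[all]$ for all $p>1/2$.*

**Proof:** Assume (a). The inclusion from left to right in (b) follows from Lemma 6.2, Note 2.5 and Lemma 3.1. The other inclusion is Theorem 3.3(b). Clearly (b) implies (c).

Now assume that (a) fails, and let $W$ be finely covered with $\mu(W)>0$. Approximating $W$ in measure by clopen sets, we find a clopen $C$ with $\mu(C)>0$ and $\mu(W\cap C)\ge\frac23\mu(C)$.

Given $a\ge1$, take $\mathcal B\in\mathbf\Sigma^0_{a+1}\setminus\mathbf\Pi^0_{a+1}$. Then $\mathcal B\in\mathrm B_a\mathrm{DE}_1$, and $\mathcal B^\sharp\notin\mathrm Q_a\mathrm{DE}[all]$ by Theorem 5.4. To classify $\mathcal B^\sharp$, read enough of $R$ to see whether $R\in C$. If so, run the classifier of Theorem 5.2. If not, toss a coin and keep its result as the guess. On every $f$ the probability of success is at least
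$$\tfrac23\mu(C)+\tfrac12(1-\mu(C))=\tfrac12+\tfrac16\mu(C).$$
So (c) fails. ∎

When the bits of $R$ are independent, the source is either coarse or fully fine.

**Theorem 6.4** *Suppose that the bits of $R$ are independent under $\mu$. Let $q_x$ be the smaller of the probabilities of $x\in R$ and $x\notin R$. If*
$$\sum_{x:\ q_x<\varepsilon}q_x<\infty\quad\text{for some }\varepsilon>0,$$
*then $\mu$ is coarse. Otherwise $\mu$ is fully fine.*

**Proof:** For each $x$, fix a value of $R(x)$ that has probability $q_x$, and call it *rare*.

Suppose that the sum diverges for every $\varepsilon$. Let $W$ be the set of $R$ which, for every rational $\varepsilon>0$, take the rare value at some $x$ with $q_x<\varepsilon$. By independence $\mu(W)=1$. The 1-cubes that prescribe a rare value show that $W$ is finely covered.

Suppose instead that the sum converges for some $\varepsilon$. We may assume $\varepsilon\le1/2$. Let $W$ be a Borel set of positive measure and let $k\ge1$. Write $C_n(R)$ for the collection of sets that agree with $R$ below $n$. Almost every $R\in W$ has the following properties:

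- $\mu(C_n(R))>0$ for all $n$;
- $\mu(W\mid C_n(R))\to1$, by Lévy's zero–one law;
- $R$ takes the rare value at only finitely many $x$ with $q_x<\varepsilon$, by the Borel–Cantelli lemma.

Fix such an $R$. Choose $n$ beyond these finitely many $x$, and so large that $C=C_n(R)$ satisfies $\mu(W\mid C)>1-\varepsilon^k/2$. For each $x\ge n$, the value $R(x)$ has probability at least $\varepsilon$. So every $k$-cube $E$ containing $R$ has $\mu(E\mid C)\ge\varepsilon^k$, and hence
$$\mu(E\cap W)\ge\mu(C)\,\varepsilon^k/2 .$$
This positive bound does not depend on $E$. Since $k$ was arbitrary, $W$ is not finely covered. ∎

Thus fair coins are coarse, and so are independent coins whose probabilities stay away from 0 and 1. Independent bits with probabilities $1/(x+2)$ or $1/\log(x+3)$ are fully fine. With probabilities $1/(x+2)^2$ they are coarse again.

## 7 Lower Bounds for All Sources

The saving in Section 5 depends on the encoding. For the following encoding no source saves a block.

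Split $\mathbb N$ into consecutive intervals of lengths $1,2,3,\ldots$. Let $\mathrm{par}(f)\in2^\omega$ list the parities of the sums of $f$ over these intervals, and put $\mathcal B^\oplus=\{f\mid\mathrm{par}(f)\in\mathcal B\}$.

**Theorem 7.1** *Let $\mu$ be any source, $a\ge1$, $p>1/2$ and $c\in\mathbb N\cup\{*\}$. For $\mathcal B\subseteq2^\omega$ the following are equivalent.*
(a) $\mathcal B^\oplus\in\mathrm Q_a\mathrm{DE}_c\langle\mu,p\rangle$.
(b) $\mathcal B^\oplus\in\mathrm Q_a\mathrm{DE}_{D(p,c)}[all]$.
(c) $\mathcal B\in\mathrm B_{a-1}\mathrm{DE}_{D(p,c)}$.

**Proof:** Since $\mathrm{par}$ is continuous, (c) implies (b) by Lemma 4.2(b). Theorem 3.3(b) shows that (b) implies (a).

Assume (a), and fix the language of the classifier. We construct binary functions $f_g$ with $\mathrm{par}(f_g)=g$ such that $g\mapsto[\![\alpha]\!]_{f_g}$ has level 0 for every existential query $\alpha$ in this language and $R$. Then $g\mapsto[\![\phi]\!]_{f_g}$ has level $a-1$ for every $a$-query $\phi$. Applying Lemma 4.4, Note 2.5 and Lemma 3.1 to the guesses on $f_g$ gives (c).

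We build $f_g$ by extending a binary string $\tau$. This string always fills some number $\ell$ of intervals, with the parities prescribed by $g$. There is one stage for each pair consisting of a query $\alpha$ and a rational $\eta>0$. As in Lemma 5.3, all selections depend only on the bits of $g$ read so far.

For a finite partial binary function $\rho$, let $U(\rho)$ be the set of $R$ for which $\alpha$ has a witness that can be verified using only the values in $\rho$. This set is open and grows with $\rho$. For binary $f$, the set $[\![\alpha]\!]_f$ is the union of $U(\rho)$ over the initial segments $\rho$ of $f$.

Let $f$ occur $k$ times in $\alpha$. Begin the stage by extending $\tau$ by at least one interval, and until $\ell\ge2k$. Then repeat the following as long as possible.

Find a binary string $\tau'$ that extends $\tau$, ends at the end of an interval, and satisfies $\mu(U(\tau')\setminus U(\tau))>\eta$. Its parities may be wrong. From each new interval, erase one uniformly chosen position. A witness inspects at most $k$ positions, so it survives with probability at least $1-k/(\ell+1)\ge1/2$. By averaging, some outcome $\rho$ of the erasure has
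$$\mu(U(\rho)\setminus U(\tau))>\eta/2 .$$
Fill the erased positions so that the parities agree with $g$, and let $\tau$ be the result.

Each repetition increases $\mu(U(\tau))$ by more than $\eta/2$, so the stage ends. At that point, for every binary $f$ extending $\tau$, the set $[\![\alpha]\!]_f$ contains $U(\tau)$ and exceeds it by measure at most $\eta$. If $g'$ agrees with $g$ on the bits read so far, then $f_{g'}$ also extends $\tau$. So $[\![\alpha]\!]_{f_g}$ and $[\![\alpha]\!]_{f_{g'}}$ are at distance at most $2\eta$. This proves continuity. ∎

The first part of the next corollary extends Theorem 4.4 of [5] to all random languages.

**Corollary 7.2**
(a) *$\mathrm{DE}_1\not\subseteq\mathrm Q_1\mathrm{DE}_0\langle\mu,p\rangle$ for every source $\mu$ and every $p>1/2$.*
(b) *If $\mu$ is fully fine and $a\ge1$, then $\mathrm Q_a\mathrm{DE}[all]\subset\mathrm Q_a\mathrm{DE}\langle\mu,1\rangle\subset\mathbf\Delta^0_{a+2}$.*

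**Proof:** **(a)**: Let $\mathcal B=\{0^\omega\}$. Guessing YES until an interval with odd sum appears shows that $\mathcal B^\oplus\in\mathrm{DE}_1$. Every set in $\mathrm B_0\mathrm{DE}_0$ is clopen, and $\mathcal B$ is not. Now apply Theorem 7.1.

**(b)**: The first inclusion is proper by Theorem 5.5. The second holds by Theorem 4.5 and Lemma 4.2(a). To see that it is proper, take $\mathcal B\in\mathbf\Sigma^0_{a+1}\setminus\mathbf\Pi^0_{a+1}$. Then $\mathcal B^\oplus$ is $\mathbf\Sigma^0_{a+1}$, and by Theorem 7.1 it is not in $\mathrm Q_a\mathrm{DE}\langle\mu,1\rangle$. ∎
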